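\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{A Short Analysis of MSG for Stochastic PCA\\ with the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantee of Arora, Cotter and
Srebro for Matrix Stochastic Gradient (MSG), rounding included. Their bound is
printed as $\frac12\sqrt{k/T}$, which we show to be false. We prove the bound
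$\sqrt{k/T}$ and show that its constant is optimal for every $k$.
\end{abstract}

\section{Introduction}

In stochastic Principal Component Analysis (PCA), one observes independent
draws from an unknown distribution and looks for a $k$-dimensional subspace
that retains as much of its second moment as possible. The MSG algorithm of
\citet{ACS} takes $T$ projected gradient steps on a convex relaxation of this
problem, averages the iterates, and rounds the average to a subspace.

Their main result, Theorem~1, bounds the expected suboptimality of the output
by $\frac12\sqrt{k/T}$. Its proof imports two results: the general analysis of
stochastic gradient descent (SGD) of \citet{NY}, and an iterative procedure of
\citet{WK} that decomposes a relaxed solution into projection matrices. The
closest other analysis is the online one of \citet{NKW}, which likewise
combines a general regret bound \citep{Zinkevich} with mixtures of
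projections.

The statement needs one correction. Substituting the step size into inequality
(3.4) of \citet{ACS} gives $\sqrt{k/T}$, without the factor $\frac12$. No other
argument can restore that factor, because the printed bound fails for $k=1$ and
$T=10$. We therefore prove the theorem with constant $1$, keeping the algorithm
and hypotheses unchanged, and show that it is false with any smaller constant.

The whole proof is in Section~\ref{sec:msg}. It consists of two telescoping
sums and uses nothing beyond the spectral theorem. The first sum runs over the
eigenvalues and replaces the decomposition procedure with one formula. This is
the systematic sampling of \citet{Madow}. The second runs over the iterations
and is the classical squared-distance argument for SGD. Neither device is new,
and Section~\ref{sec:relation} says where they have been used and what they
save here. Section~\ref{sec:constant} and the appendix contain the two lower
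bounds, which we have not seen elsewhere. They are not needed for the
guarantee.

\section{Problem Setup}

Let $1\le k\le d$ be integers, and let $\mathcal D$ be a distribution on $\R^d$
with $\E_{x\sim\mathcal D}\norm{x}^4\le1$. (The other assumption of
\citet{ACS}, $\E\norm{x}^2\le1$, follows from this one.) We identify a subspace
with its orthogonal projection matrix. The task is then to maximize the linear
function
\[
f(M)=\E_{x\sim\mathcal D}[x^\top Mx]
\]
over rank-$k$ orthogonal projections. Let $M^*$ be a maximizer, and note that
$\norm{M^*}_F^2=k$.

\section{Rounding and MSG}\label{sec:msg}

MSG works in the compact convex set of symmetric matrices
\[
\F=\{M\in\R^{d\times d}:\ 0\preceq M\preceq I,\ \tr M=k\},
\]
which contains every rank-$k$ orthogonal projection. A single random number
suffices to get back from $\F$ to a subspace.

\begin{lem}[Rounding]\label{lem:rounding}
Let $M=\sum_{i=1}^d\sigma_iv_iv_i^\top\in\F$ with the $v_i$ orthonormal. Put
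$s_0=0$ and $s_i=\sigma_1+\dots+\sigma_i$. If $u$ is uniform on $[0,1)$, then
\begin{equation}\label{eq:round}
R=\sum_{i=1}^d\bigl(\lfloor s_i+u\rfloor-\lfloor s_{i-1}+u\rfloor\bigr)\,
v_iv_i^\top
\end{equation}
is a rank-$k$ orthogonal projection, and $\E R=M$.
\end{lem}
\begin{proof}
Each coefficient is $0$ or $1$, since $0\le\sigma_i\le1$. Their sum telescopes
to $\lfloor k+u\rfloor-\lfloor u\rfloor=k$. The $i$th has mean $\sigma_i$,
since $\E\lfloor s+u\rfloor=s$ for every real $s$.
\end{proof}

As $u$ runs over $[0,1)$, only the floors with $0<i<d$ can jump, each at most
once. So $R$ takes at most $d$ values, the same number of components as in
\citet{WK}.

\subsection{Matrix Stochastic Gradient}

Let $\proj(Y)$ be the point of $\F$ nearest to $Y$ in Frobenius norm. Given a
step size $\eta>0$ and independent samples $x_0,\dots,x_{T-1}\sim\mathcal D$,
MSG runs as follows.
\begin{enumerate}
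\item Set $M^{(0)}=0$.
\item For $t=0,\dots,T-1$, set $M^{(t+1)}=\proj(M^{(t)}+\eta x_tx_t^\top)$.
\item Form $\bar M=\frac1T\sum_{t=1}^TM^{(t)}$, which lies in $\F$.
\item Output a random rank-$k$ orthogonal projection $\tilde M$ whose mean,
given the samples, is $\bar M$.
\end{enumerate}
Lemma~\ref{lem:rounding} implements step 4. All our results hold for every
implementation of that step, including the one used by \citet{ACS}. Indeed,
write $\epsilon_t=f(M^*)-\E f(M^{(t)})$. Since $f$ is linear, the expected
suboptimality of the output is always
\begin{equation}\label{eq:delta}
\Delta:=f(M^*)-\E f(\tilde M)=\frac1T\sum_{t=1}^T\epsilon_t .
\end{equation}

\begin{theorem}\label{thm:main}
For every $T\ge1$ and $\eta>0$, we have
$\Delta\le\frac{k}{2\eta T}+\frac\eta2$. In particular, for $\eta=\sqrt{k/T}$,
\[
\E\bigl[\E_{x\sim\mathcal D}[x^\top\tilde Mx]\bigr]\ \ge\
\E_{x\sim\mathcal D}[x^\top M^*x]-\sqrt{k/T}.
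\]
\end{theorem}
\begin{proof}
For any $Y$ we have $\langle Y-\proj(Y),M^*-\proj(Y)\rangle\le0$. Otherwise a
small move from $\proj(Y)$ towards $M^*$ would stay in $\F$ and get closer to
$Y$. Hence $\norm{\proj(Y)-M^*}_F\le\norm{Y-M^*}_F$. Taking
$Y=M^{(t)}+\eta x_tx_t^\top$ and expanding the square gives
\[
\norm{M^{(t+1)}-M^*}_F^2\le\norm{M^{(t)}-M^*}_F^2
-2\eta\,x_t^\top(M^*-M^{(t)})x_t+\eta^2\norm{x_t}^4 .
\]
Since $x_t$ is independent of $M^{(t)}$, the middle term has mean
$-2\eta\epsilon_t$. Taking expectations and summing over $t$,
\[
0\le k-2\eta\sum_{t=0}^{T-1}\epsilon_t+\eta^2T .
\]
Finally, $f(M^{(T)})\ge0=f(M^{(0)})$, so $\epsilon_T\le\epsilon_0$ and the sum
is at least $T\Delta$.
\end{proof}

\subsection{Relationship to earlier proofs}\label{sec:relation}

The main saving is in the rounding. The procedure of \citet{WK} repeatedly
chooses $k$ eigendirections and subtracts a multiple of their projection. To
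justify it, one shows that a suitable choice always exists, that the remainder
stays in a scaled copy of $\F$, and that the process ends within $d$ rounds.
Formula \eqref{eq:round} needs no such choices, no invariant and no termination
argument. Madow's scheme has been used to sample subsets in online learning
\citep{MSS} and singular components in unbiased low-rank approximation
\citep{BCH,Liu}. Lemma~A.3 of \citet{Liu}, which also counts the possible
outcomes, is the closest statement to Lemma~\ref{lem:rounding} that we know.

The recursion in Theorem~\ref{thm:main} is the usual one
\citep{NY,Zinkevich,NJLS}, written out for a linear objective, and we claim no
improvement on it. Used directly, it needs no online-to-batch conversion, no
formula for $\proj$, and no prior proof that the relaxation is exact. The last
line of the proof settles a point left implicit by \citet{ACS}: the recursion
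controls iterates $0,\dots,T-1$, the first of which is infeasible, whereas MSG
averages iterates $1,\dots,T$.

\section{The constant in the guarantee}\label{sec:constant}

A distribution whose informative samples are rare already violates the printed
bound.

\begin{prop}\label{prop:counter}
For $k=1$, $d=T=10$ and $\eta=\sqrt{k/T}$, there is a distribution with
$\E\norm{x}^4=1$ on which $\Delta>0.52\sqrt{k/T}$.
\end{prop}
\begin{proof}
Let $x=T^{1/4}e_1$ with probability $1/T$, and $x=0$ otherwise. Then
$\E\norm{x}^4=1$, and $f(M^*)-f(M)=(1-M_{11})/\sqrt T\ge0$ for $M\in\F$. The
matrix of trace one with least Frobenius norm is $I/d$, so
$\proj(0)=\proj(I/d)=I/d$. For $t\ge1$, the first $t$ samples are all zero with
probability $0.9^t$, and in that case $M^{(t)}=I/10$. Thus
$\epsilon_t\ge0.9^{t+1}/\sqrt T$, and by \eqref{eq:delta},
\[
\sqrt T\,\Delta\ge\frac1{10}\sum_{t=1}^{10}0.9^{t+1}=0.81\,(1-0.9^{10})>0.52 .
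\qedhere
\]
\end{proof}

In fact both terms of the bound in Theorem~\ref{thm:main} are asymptotically
attained at once, even by samples of norm one.

\begin{theorem}\label{thm:sharp}
Fix $k\ge1$, $c>0$ and $\delta>0$. For every sufficiently large $T$ there is a
distribution on unit vectors of $\R^d$, with $d=T^3$, on which MSG with
$\eta=c\sqrt{k/T}$ has
\[
\Delta\ge\Bigl(\frac1{2c}+\frac c2-\delta\Bigr)\sqrt{\frac kT}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Since $\frac1{2c}+\frac c2\ge1$, no constant below $1$ is valid for any $k$,
and rescaling the step size by a constant does not help.

\section{Conclusions}

The guarantee for MSG follows from one telescoping sum over the spectrum and
one over time. The resulting bound $\sqrt{k/T}$ has the best constant that
holds for all $d$ and $T$. The accuracy printed by \citet{ACS} is obtained by
running MSG for $4T$ steps, so their $O(k/\epsilon^2)$ iteration complexity is
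unaffected.

\appendix

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We charge $k/(2\eta T)$ to the early iterations and $\eta/2$ to the rest.
\citet[Theorem~2]{NKW} use a similar two-phase split to bound the regret of
gradient descent from below, up to constants, on an adversarial sequence. Here
the samples are i.i.d.\ and we need the exact constant.

\paragraph{The distribution.}
Fix an integer $\ell>k$ with $c(2k+1)/(2\ell)<\delta$. All asymptotics are for
$T\to\infty$ with $k,c,\ell$ fixed. Put
\[
p=\frac1\ell,\qquad q=\frac{1-kp}{d-k},\qquad L=\lfloor\ell/\eta\rfloor .
\]
Take $T$ large enough that $q<p$, $k/d\le\eta<\frac12$ and $\ell\le L<T$. Let
$x=e_i$ with probability $p$ for each $i\le k$, and with probability $q$ for
each $i>k$. Call the coordinates $i>k$ \emph{light}, and let
$W_t=\sum_{i>k}M^{(t)}_{ii}\ge0$ be their total weight. Since $f(M^*)=kp$,
equation \eqref{eq:delta} becomes
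\begin{equation}\label{eq:waste}
\Delta=\frac{p-q}{T}\sum_{t=1}^T\E W_t .
\end{equation}

\paragraph{The iterates.}
We rederive the diagonal case of the projection formula of
\citet[Lemma~3.2]{ACS}. The trace is constant on $\F$, so
$\proj(Y-\theta I)=\proj(Y)$ for all real $\theta$. In particular, we may
replace $M^{(0)}$ by $(k/d)I$ without changing later iterates. Let
$\clip(z)=\max(0,\min(1,z))$. Among matrices with diagonal entries in $[0,1]$,
the nearest to $\diag(y_i-\theta)$ is $\diag(\clip(y_i-\theta))$. If this
matrix has trace $k$, it therefore equals $\proj(\diag(y_i))$. By induction,
$M^{(t)}=\diag(m_i^t)$ with
\[
m_i^{t+1}=\clip\bigl(m_i^t+\eta\one[x_t=e_i]-\theta_t\bigr),\qquad\theta_t\ge0 .
\]
A suitable $\theta_t$ exists because the sum of the clipped values is
continuous in $\theta$, is at least $k$ at $\theta=0$, and vanishes for large
$\theta$. Thus each projection raises no coordinate and removes total weight
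exactly $\eta$.

\paragraph{The first $L$ iterations.}
The first $k$ coordinates start with total weight $k^2/d$ and gain at most
$\eta kp$ per step in expectation. Since $\eta pL\to1$,
\begin{equation}\label{eq:early}
\sum_{t=1}^L\E W_t\ge\sum_{t=1}^Lk\Bigl(1-\frac kd-\eta pt\Bigr)
=\Bigl(\frac12-o(1)\Bigr)\frac{k\ell}{\eta}.
\end{equation}

\paragraph{The remaining iterations.}
Let $A$ be the event that no light coordinate is sampled twice. By a union
bound, $\Pr(A^c)\le T^2/(d-k)=o(1)$. On $A$, a light coordinate never exceeds
$k/d+\eta\le2\eta<1$, even before projection, so it is never clipped from
above. We claim that on $A$,
\begin{equation}\label{eq:shift}
\theta_t\le m_1^t-m_1^{t+1}+\eta\one[x_t=e_1]+2\eta^2 .
\end{equation}
If $m_1^{t+1}>0$, this follows from $\clip(z)\le z$ for $z>0$. If
$m_1^{t+1}=0$, then $W_{t+1}\ge1$, so at least $1/(2\eta)$ light coordinates
are positive after the projection. Each was lowered by exactly $\theta_t$, and
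the total removed is $\eta$. Hence $\theta_t\le2\eta^2$, which proves the
claim.

Let $H$ be the number of samples equal to $e_1$, and put $B=1+\eta H+2\eta^2T$.
Then $\E B=(1+o(1))\eta pT$. Summing \eqref{eq:shift} gives
$\sum_{t=0}^{T-1}\theta_t\le B$ on $A$.

Let $b_t$ be the indicator that $x_t$ is light. On $A$, if $x_{t-j}=e_i$ is
light, then $m_i^t\ge\eta-\theta_{t-j}-\dots-\theta_{t-1}$, and different $j$
give different $i$. So for $L<t\le T$,
\[
W_t\ge\sum_{j=1}^{\ell}\Bigl(\eta b_{t-j}-\sum_{r=1}^j\theta_{t-r}\Bigr)
\quad\text{on }A,
\]
where the terms with $b_{t-j}=0$ may be included because they are nonpositive.
Sum over $t$, and put $Z=\sum_{t=L+1}^T\sum_{j=1}^\ell b_{t-j}\le\ell T$. Each
of the $\ell(\ell+1)/2$ pairs $(j,r)$ subtracts at most $B$, so
\[
\sum_{t=L+1}^TW_t\ge\eta Z-\frac{\ell(\ell+1)}2B-\eta\ell T\,\one[A^c].
\]
This also holds off $A$, where the right side is nonpositive. Since
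$\E Z=(T-L)(\ell-k)$ and $L=o(T)$, taking expectations gives
\begin{equation}\label{eq:late}
\sum_{t=L+1}^T\E W_t\ge\Bigl(\frac{\ell-2k-1}{2}-o(1)\Bigr)\eta T .
\end{equation}

Substituting \eqref{eq:early} and \eqref{eq:late} into \eqref{eq:waste}, with
$p-q=1/\ell-o(1)$ and $\eta=c\sqrt{k/T}$, we obtain
\[
\Delta\ge\Bigl(\frac1{2c}+\frac c2-\frac{c(2k+1)}{2\ell}-o(1)\Bigr)
\sqrt{\frac kT}.
\]
The theorem follows from the choice of $\ell$. \qed

\end{document}
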